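# ON MAXIMIN DISCOUNTING & THE NUMBER OF CAPITAL GOODS: WHICH STEADY STATES ARE STABLE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner who maximizes the worst normalized discounted payoff over an interval of discount factors has a continuum of steady states. They are all stable in the supermodular one-stock model. This article asks whether they remain so with several stocks. It assumes that the planner commits to her plan, that the economy is smooth and strictly concave, that every fixed discount factor has the turnpike property, and that an explicit rank condition holds.

With three or more stocks, only the most patient steady state is stable, and it is reached from open sets of initial stocks arbitrarily close to any other steady state. With four or more, every more patient steady state can be reached from arbitrarily close to a given one. With two stocks and an analytic payoff, the steady state of an interior discount factor is unstable if the stationary payoff has a negative derivative in that factor. Up to countably many exceptions, it is stable if the derivative is positive.

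**Keywords:** maximin principle, multiple discount rates, heterogeneous capital, turnpike, paradoxical steady states.

## CONTENTS

1. Introduction
2. A Maximin Problem with Several Stocks
3. The Response to a Shock & the Instability Argument
4. Two Capital Goods
5. Comparison with the Literature
6. An Example

Appendices A–G: Proofs

## 1. INTRODUCTION

Turnpike theory gives conditions under which all solutions of the Ramsey problem

$$\max_{x_{t+1}\in\Gamma(x_t)}\ (1-\delta)\sum_{t=0}^\infty\delta^tV(x_t,x_{t+1})\tag{$\mathcal R(\delta)$}$$

approach a single steady state $x^\delta$. Drugeon, Ha-Huy & Nguyen [6] replace the discount factor by an interval $\mathcal D=[\underline\delta,\bar\delta]$, with $0<\underline\delta<\bar\delta<1$, and study

$$J(x_0)=\max_{x_{t+1}\in\Gamma(x_t)}\ \min_{\delta\in\mathcal D}\ (1-\delta)\sum_{t=0}^\infty\delta^tV(x_t,x_{t+1}).\tag{MM}$$

With one stock and a supermodular payoff, their Corollary 1 gives the long run. Poor economies rise to $x^{\underline\delta}$, rich ones fall to $x^{\bar\delta}$, and those in between never move. A small shock therefore has a small effect forever.

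With several stocks, the points $x^\delta$ are still steady states of (MM). They now form a curve, and a typical shock takes the economy off it. *Does the optimal sequence stay near the steady state it has left?*

Every $\mathcal R(\delta)$ will be assumed smooth, strictly concave and globally stable, so any instability comes from the maximin criterion. Under the rank condition of Section 3, the answer is as follows.

| Stocks | $x^{\underline\delta}$ | $x^\beta$, $\underline\delta<\beta<\bar\delta$ | $x^{\bar\delta}$ |
|---|---|---|---|
| 2 | unstable | depends on the sign of $\frac{d}{d\delta}V(x^\delta,x^\delta)$ at $\beta$ (Theorem 3) | stable |
| 3 or more | unstable | unstable | stable |

The instability is large: arbitrarily small shocks send the economy all the way to $x^{\bar\delta}$. It already occurs for three independent logarithmic sectors with different capital shares.

The argument has three steps.

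(i) The solution of (MM) maximizes a mixture of Ramsey criteria, and the largest factor in the mixture governs the long run, however small its weight.

(ii) To first order, the effect of a shock on the value at discount factor $z$ is a rational function of $z$. Its numerator is an arbitrary polynomial whose degree grows with the number of stocks.

(iii) Once that degree is high enough, a shock can leave only the patient evaluations worst off. One of them must then enter the mixture.

Section 2 sets out the problem and its long run. Section 3 treats instability, and Section 4 the borderline case of two stocks. Section 5 discusses earlier work and Section 6 gives an example. All proofs are in the Appendix.

## 2. A MAXIMIN PROBLEM WITH SEVERAL STOCKS

**ASSUMPTION T1.** $X\subset\mathbb R^n$ is compact and convex. The correspondence $\Gamma:X\to X$ is continuous, with non-empty compact values and a convex graph $\Omega$.

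**ASSUMPTION V1.** $V$ is continuous and strictly concave on $\Omega$.

**ASSUMPTION R1.** For each $\delta\in\mathcal D$, the iterates of the policy function $\varphi_\delta$ of $\mathcal R(\delta)$ converge uniformly on $X$ to a point $x^\delta$.

**ASSUMPTION R2.** For each $\delta\in\mathcal D$, the point $(x^\delta,x^\delta)$ is interior to $\Omega$. Near it, $V$ is $C^2$ with a negative definite Hessian and $V_1\ne0$. The matrix $\Lambda$ defined below has spectral radius less than one.

Here $\xi_{t+1}=\Lambda\xi_t$ is the optimal policy of the quadratic approximation of $\mathcal R(\delta)$ at $x^\delta$. Let $Q$ be the Hessian of its unnormalized value function. Then $H=-(V_{22}+\delta Q)$ is positive definite, $H\Lambda=V_{21}$ and $Q=V_{11}+V_{12}\Lambda$. Consequently

$$V_{21}=H\Lambda,\qquad V_{12}=\Lambda^\top H,\qquad V_{22}+\delta V_{11}=-H-\delta\Lambda^\top H\Lambda.\tag{1}$$

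These four assumptions are maintained throughout.

For a feasible sequence $\chi=(x_t)$, let $v(z,\chi)=(1-z)\sum_tz^tV(x_t,x_{t+1})$. This function is holomorphic in $|z|<1$.

For $d\in\mathcal D^{\mathbb N}$, let $\chi(x_0,d)$ be the unique maximizer of $\sum_t\pi_tV(x_t,x_{t+1})$, where $\pi_0=1$ and $\pi_{t+1}=d_t\pi_t$. By the maximum theorem it is continuous in $(x_0,d)$ for the product topologies. Near the steady states it satisfies

$$V_2(x_t,x_{t+1})+d_tV_1(x_{t+1},x_{t+2})=0.\tag{2}$$

A non-zero finite positive measure $\nu$ on $\mathcal D$ defines the factors $d_t(\nu)=\int\delta^{t+1}d\nu\big/\int\delta^td\nu$. The unit mass at $\delta$ is written $[\delta]$.

**LEMMA 1.** [SUPPORTING MEASURES] *Problem (MM) has a unique solution $\chi^*(x_0)$, which is continuous in $x_0$. A sequence $\chi$ is this solution if and only if $\chi=\chi(x_0,d(\nu))$ for some $\nu$ carried by the minimizers of $v(\cdot,\chi)$ on $\mathcal D$. The same holds with a compact subinterval in place of $\mathcal D$.*

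Such a $\nu$ is called a *supporting measure*.

**LEMMA 2.** [TRACKING] *Given $\beta\in\mathcal D$ and $\eta>0$, there are $\epsilon>0$ and $L$ with the following property. Suppose that $|d_s-\beta|\le\epsilon$ for all $s\ge0$ with $|s-t|\le L$, and that either $t\ge L$ or $|x_0-x^\beta|\le\epsilon$. Then the $t$-th term of $\chi(x_0,d)$ is within $\eta$ of $x^\beta$.*

Call $x^\beta$ *stable* if, for every $\eta>0$, the whole sequence $\chi^*(x_0)$ stays within $\eta$ of $x^\beta$ once $x_0$ is close enough to $x^\beta$. This concerns the plan chosen at date 0 and then carried out.

**THEOREM 1.** [THE LONG-RUN DISCOUNT FACTOR]

*(i) All supporting measures at $x_0$ have the same largest support point $\delta^\infty(x_0)$, and $\chi^*(x_0)$ converges to $x^{\delta^\infty(x_0)}$. The steady states of (MM) are exactly the points $x^\beta$, $\beta\in\mathcal D$.*

*(ii) The function $\delta^\infty$ is lower semicontinuous.*

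*(iii) The point $x^\beta$ is stable if and only if $\delta^\infty$ is continuous at $x^\beta$. In particular, $x^{\bar\delta}$ is stable.*

Thus a vanishing shock can only make the long-run discount factor jump upwards.

## 3. THE RESPONSE TO A SHOCK & THE INSTABILITY ARGUMENT

Fix $\beta\in\mathcal D$, and evaluate $\Lambda$, $H$ and the derivatives of $V$ at $x^\beta$. Put $p=V_1$, so that $V_2=-\beta p$. Define

$$E=\operatorname{span}\{p,\Lambda^\top p,(\Lambda^\top)^2p,\dots\},\qquad r=r(\beta)=\dim E,$$

$$q(z)=(I-z\Lambda^\top)^{-1}p,\qquad \Delta(z)=\det\big(I-z\Lambda^\top|_E\big).$$

The integer $r$ counts the modes of adjustment that affect the payoff to first order. The *rank condition* is $r=n$. It is the observability condition of linear control theory, and it fails only on an algebraic hypersurface of pairs $(p,\Lambda)$.

The polynomial $\Delta$ is positive on $[-1,1]$, and

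$$\{q(\cdot)\cdot g:\ g\in\mathbb R^n\}=\{P/\Delta:\ P\text{ a real polynomial},\ \deg P\le r-1\}.\tag{3}$$

Indeed, Cramer's rule gives one inclusion, and both spaces have dimension $r$.

The next lemma allows the perturbation of the discount factors to grow with time. This is needed because a more patient factor eventually takes over.

**LEMMA 3.** [FIRST-ORDER RESPONSE] *Let $1\le\theta<1/\bar\delta$ and $0<\epsilon_k\to0$. Let $\chi^k=\chi(x_0^k,d^k)$ and $\tilde\chi^k=\chi(\tilde x_0^k,\tilde d^k)$, where $\tilde x^k_0\to x^\beta$ and $\sup_t|\tilde d^k_t-\beta|\to0$. Suppose that*

$$\frac{x_0^k-\tilde x_0^k}{\epsilon_k}\to h,\qquad \frac{d_t^k-\tilde d_t^k}{\epsilon_k}\to e_t,\qquad |d_t^k-\tilde d_t^k|\le C\epsilon_k\theta^t.$$

*Put $w_t=\sum_{s\ge0}e_{t+s}(\beta\Lambda^\top)^sp$. Then $[v(z,\chi^k)-v(z,\tilde\chi^k)]/\epsilon_k$ converges locally uniformly on $|z|<1/\theta$ to*

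$$F(z)=(1-\beta)\,p\cdot h+(z-\beta)\,q(z)\cdot\Big[(\Lambda-I)h+(1-z)H^{-1}\sum_{t\ge0}z^tw_t\Big].\tag{4}$$

First-order solutions must be turned into exact ones. Say that a holomorphic function $f$ *fits* distinct points $b_i$ with multiplicities $j_i\in\{1,2\}$ if $f-f(b_1)$ is divisible by $\prod_i(z-b_i)^{j_i}$.

**LEMMA 4.** [EXACT FITTING] *Let $y$ range over a closed ball centred at $y^*$, of dimension $\sum_ij_i-1$. Let $f_{k,y}$ be holomorphic on a disc containing $\mathcal D$, real on the real axis and continuous in $y$. Let the points $b_{i,k,y}\in\mathcal D$ be continuous in $y$. Suppose that $f_{k,y}\to F_y$ and $b_{i,k,y}\to b_i$ uniformly, where $F_y$ is affine in $y$ and the $b_i$ are distinct.*

*If $y^*$ is the only value for which $F_y$ fits the $b_i$, then there are $y_k\to y^*$ such that $f_{k,y_k}$ fits the $b_{i,k,y_k}$ for large $k$. The corresponding quotients converge uniformly on $\mathcal D$.*

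In every application the reference sequence $\tilde\chi^k$ has a constant payoff, so the fitted function is $v(\cdot,\chi^k)$ up to an affine change. Lemma 3 holds along all convergent sequences of parameters, and therefore supplies the uniformity in $y$.

For $\beta<\bar\delta$, set $\iota=1$ if $\beta=\underline\delta$, and $\iota=2$ otherwise.

**LEMMA 5.** [RAMSEY RESPONSES] *Let $\beta<\bar\delta$. There is a linear map $h\mapsto G_h$ from $\mathbb R^n$ onto $\{P/\Delta:\deg P\le r-\iota\}$ with the following property. For all $h$ and $0<\epsilon_k\to0$, there are $\delta_k\to\beta$, equal to $\beta$ if $\iota=1$, such that the solution $\chi^k$ of $\mathcal R(\delta_k)$ from $x^\beta+\epsilon_kh$ satisfies*

$$\frac{v(z,\chi^k)-v(\delta_k,\chi^k)}{\epsilon_k(z-\delta_k)^\iota}\longrightarrow G_h(z)\quad\text{uniformly on }\mathcal D.$$

**THEOREM 2.** [INSTABILITY] *Let $\beta<\bar\delta$ and $r(\beta)\ge\iota+1$. Then $x^\beta$ is unstable. More precisely:*

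*(i) For every $b\in(\beta,\bar\delta)$, there is a non-empty open cone of directions $h$ for which $\delta^\infty(x^\beta+\epsilon h)>b$ for all small $\epsilon>0$.*

*(ii) Every neighbourhood of $x^\beta$ contains a non-empty open set from which the optimal sequences converge to $x^{\bar\delta}$.*

*(iii) If $r(\beta)\ge\iota+2$, then for every $\gamma\in[\beta,\bar\delta]$, every neighbourhood of $x^\beta$ contains a stock from which the optimal sequence converges to $x^\gamma$.*

By (i), a positive proportion of small shocks cause the escape. By Theorem 1(ii), the range of destinations in (iii) is as large as it can be in the limit of small shocks.

**COROLLARY 1.** *If $n\ge3$ and the rank condition holds on $\mathcal D$, then $x^{\bar\delta}$ is the only stable steady state of (MM).*

Theorem 1 of [6] identifies $J$ with two other functions. One is $\min_\delta J_\delta$, where $J_\delta$ is the value of $\mathcal R(\delta)$. The other is the unique continuous solution of

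$$W(x)=\max_{y\in\Gamma(x)}\min_{\delta\in\mathcal D}\{(1-\delta)V(x,y)+\delta W(y)\}.$$

Two modes of adjustment suffice to break both identities.

**PROPOSITION 1.** [THE THREE VALUES DIFFER] *Let $\underline\delta<\beta<\bar\delta$ and $r(\beta)\ge2$. At $x^\beta+\epsilon h$, for all small $\epsilon>0$:*

*(i) $J<\min_\delta J_\delta$ if $G_h(\beta)<0$;*

*(ii) $W<J$ if $G_h>0$ on $\mathcal D$.*

*Each condition defines a non-empty open cone of directions $h$.*

## 4. TWO CAPITAL GOODS

Let $n=r(\beta)=2$ and $\underline\delta<\beta<\bar\delta$, a case that Theorem 2 does not cover. Write $u(\delta)=V(x^\delta,x^\delta)$. The steady state is called *paradoxical* if $u'(\beta)<0$, that is, if more patience lowers the stationary payoff.

Let $\tau$ be $p$ rotated by a right angle, and put

$$A=\tau\cdot V_{12}\tau,\qquad B=-\tau\cdot(V_{22}+\beta V_{11})\tau.$$

Negative definiteness gives $B>2\sqrt\beta\,|A|$. Hence

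$$\beta A\lambda^2-B\lambda+A=0\tag{5}$$

has exactly one root $\lambda=\lambda(\beta)$ with $|\lambda|<\beta^{-1/2}$, and it is real. Set $a=\beta\lambda$ and $E_t(b)=(b-\beta)(b/\beta)^t$.

**LEMMA 6.** [THE EFFECT OF AN ADDED ATOM]

*(i) $u'(\beta)$ has the sign of $1-\lambda$.*

*(ii) In (4), take a finite sum $e_t=c+\sum_im_iE_t(b_i)$ with $0<b_i<\beta/\bar\delta$. Exactly one value of $c$ gives $F'(\beta)=0$. For that value,*

$$F(z)-F(\beta)=\frac{(z-\beta)^2}{\Delta(z)}\Phi(z),\qquad \Phi(z)=\ell(h)+\sum_im_iK(z,b_i).$$

*Here $\ell$ is a non-zero linear form that vanishes on $dx^\delta/d\delta$ at $\beta$, and*

$$K(z,b)=\omega(b)\Big[\kappa_0+\kappa\frac{(z-a)(b-a)}{\beta-zb}\Big],\qquad\omega(b)=\frac{(b-\beta)^2}{(1-b)\Delta(b)},\tag{6}$$

*with constants $\kappa_0,\kappa>0$. A further term $m'\partial_bE_t(b)$ in $e_t$ adds $m'\partial_bK(z,b)$ to $\Phi$.*

**THEOREM 3.** [STABILITY WITH TWO STOCKS] *Let $n=2$, and consider the factors $\beta\in(\underline\delta,\bar\delta)$ with $r(\beta)=2$.*

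*(i) If $u'(\beta)<0$, then $x^\beta$ is unstable.*

*(ii) If $\beta\lambda(\beta)<\underline\delta$, which implies $u'(\beta)>0$, then $x^\beta$ is stable.*

*(iii) If $V$ is real-analytic near the steady states, then $x^\beta$ is stable for all but countably many of the $\beta$ with $u'(\beta)>0$.*

**REMARK 1.** In (ii), a shock adds at most one atom to the supporting measure, at $\underline\delta$. In (iii), it may add a ladder of atoms near $\beta\lambda,\beta\lambda^2,\dots$. All of these are less patient than $\beta$, which is why they leave the long run almost unchanged.

**REMARK 2.** Stability is left undecided when $r(\beta)\le\iota$ and $r(\beta)<n$. With two stocks, it is also undecided when $u'(\beta)=0$, at the exceptional factors of (iii), and for non-analytic payoffs with $\underline\delta\le\beta\lambda<\beta$.

## 5. COMPARISON WITH THE LITERATURE

### 5.1 Optimization & Growth

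**DRUGEON, HA-HUY & NGUYEN [6].** This is the closest work. Its Remark 2 extends the main theorem to totally ordered state spaces. Proposition 1 and the example below show that the total order cannot be dropped, even for separable and supermodular payoffs. I know of no earlier stability analysis of (MM) with several stocks.

**WEITZMAN [13], GOLLIER & ZECKHAUSER [8].** The idea that the most patient component of a mixture governs the distant future comes from this literature. Theorem 1(i) combines it with the minimax theorem. There the weights are given. Here they are endogenous, and at $x^\beta$ all the weight is on $\beta$. Theorems 2 and 3 determine when a small shock creates weight on a more patient factor.

**BURMEISTER & HAMMOND [1].** They maximize the minimum payoff over *dates*, and show that in many cases the resulting paths are unlikely to converge to a paradoxical steady state. Cairns, Del Campo & Martinet [3] study that criterion with two assets. The root $\lambda$ governs constant-payoff paths, and the link between their instability and the paradox is due to [1]. For (MM), that link decides the two-stock case. From three stocks on, under the rank condition, even non-paradoxical steady states are unstable.

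**TURNPIKE THEORY.** Scheinkman [10] and McKenzie [9] give sufficient conditions for stability with a fixed discount factor. Theorem 2 shows that such stability at every $\delta\in\mathcal D$ does not pass to the maximin problem.

### 5.2 Decision Theory

**CHAMBERS & ECHENIQUE [4], DONG-XUAN & BICH [5].** These articles axiomatize the criterion (MM) and a variational extension of it. The present results concern the growth paths that the criterion selects.

**GEOFFARD [7], WAKAI [12].** In their recursive formulations the discount factor is chosen anew at each date, as in the equation for $W$. By Proposition 1, that equation cannot be used to compute $J$ once $r\ge2$ at an interior factor.

## 6. AN EXAMPLE

Take $n$ independent copies of the logarithmic economy of [6, Section 7.1]:

$$V(x,y)=\sum_{i=1}^n\ln(x_i^{\alpha_i}-y_i),\qquad X=[\underline x,1]^n,\qquad\Gamma(x)=\prod_i[\underline x,\alpha_ix_i^{\alpha_i}].$$

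Here $0<\alpha_i<1$ and $0<\underline x<\min_i(\alpha_i\underline\delta)^{1/(1-\alpha_i)}$. The Ramsey policy is $y_i=\alpha_i\delta x_i^{\alpha_i}$, and all four assumptions hold. Since $\Lambda=\operatorname{diag}(\alpha_i)$ and every $p_i$ is positive, $r$ is the number of distinct $\alpha_i$.

For $n=2$, the matrix $H$ is diagonal. By (1) and (5), $\lambda/(1+\beta\lambda^2)=A/B$ is a weighted mean of the numbers $\alpha_i/(1+\beta\alpha_i^2)$. Hence $\lambda$ lies between $\alpha_1$ and $\alpha_2$.

Take $\mathcal D=[0.9,0.98]$ and capital shares $0.3$ and $0.4$. By Theorem 3(ii), every $x^\beta$ with $0.9<\beta<0.98$ is stable. Now add a third sector with share $0.5$. By Theorem 2, all these steady states become unstable, and from arbitrarily close to each of them the economy can converge to $x^{0.98}$.

## A. PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* The function $\hat v=\min_\delta v(\delta,\cdot)$ is continuous and strictly concave on the compact convex set of feasible sequences. This gives existence and uniqueness, and the maximum theorem gives continuity.

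The function $\int v(\delta,\chi)\,d\mu(\delta)$ is continuous, concave in $\chi$ and linear in the probability $\mu$. Both variables range over compact convex sets, so it has a saddle point by the minimax theorem [11]. Then $d\nu=(1-\delta)\,d\mu$ is a supporting measure.

Conversely, given $\nu$, let $\mu$ be the probability proportional to $d\nu/(1-\delta)$. For every feasible $\chi'$,

$$\hat v(\chi')\le\int v(\delta,\chi')\,d\mu\le\int v(\delta,\chi)\,d\mu=\hat v(\chi).\qquad\text{QED}$$

*Proof of Lemma 2.* Choose $T$ such that $|\varphi_\beta^T(x)-x^\beta|\le\eta/2$ on $X$. Uniform continuity on $X\times\mathcal D^{\mathbb N}$ gives $\epsilon$ and $L_0$ with the following property. If $|x-x'|\le\epsilon$ and $|d_s-\beta|\le\epsilon$ for $s\le L_0$, then the terms of $\chi(x,d)$ up to date $T$ are within $\eta/2$ of the $\varphi_\beta$-orbit of $x'$.

Take $L=T+L_0$. If $t\ge T$, apply this property with $x=x'=x_{t-T}$, noting that the tail of $\chi(x_0,d)$ is optimal for the shifted factors. If $t<T$, apply it with $x=x_0$ and $x'=x^\beta$. QED

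## B. PROOF OF THEOREM 1

The map $\delta\mapsto x^\delta$ is continuous, because limits of fixed points of $\varphi_{\delta_k}$ are fixed by $\varphi_{\lim\delta_k}$. It is injective by (2), since $V_1\neq0$.

(i) By the Cauchy–Schwarz inequality, $d_t(\nu)$ is non-decreasing, and its limit is $\max\operatorname{supp}\nu$. Lemma 2 gives convergence to the corresponding steady state. Injectivity shows that $\max\operatorname{supp}\nu$ does not depend on $\nu$. Finally, $[\beta]$ supports the constant sequence at $x^\beta$.

(ii) Let $x_0^k\to x_0$, with supporting measures $\nu_k$ and $\nu$. Fix a large $t$. Equation (2) holds at date $t$ for $\chi^*(x_0)$, and for $\chi^*(x_0^k)$ when $k$ is large. It expresses $d_t$ continuously in terms of the stocks. Hence $\delta^\infty(x_0^k)\ge d_t(\nu_k)\to d_t(\nu)$. Now let $t\to\infty$.

(iii) When $x_0=x^\beta$, the preceding argument applies at $t=0$ and gives

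$$d_0(\nu_k)\to\beta.\tag{7}$$

If also $\delta^\infty(x_0^k)\to\beta$, then $d_t(\nu_k)\to\beta$ uniformly in $t$, and Lemma 2 gives stability. Conversely, stability implies $x^{\delta^\infty(x_0^k)}\to x^\beta$, hence $\delta^\infty(x_0^k)\to\beta$. At $x^{\bar\delta}$, continuity follows from (ii). QED

## C. PROOFS OF LEMMAS 3–5

*Proof of Lemma 3.* Let $\xi^k=\chi^k-\tilde\chi^k$. By Lemma 2, $\tilde\chi^k$ tends to $x^\beta$ uniformly in $t$. By (1), the linearization of (2) is

$$w_t=\beta\Lambda^\top w_{t+1}+e_tp,\qquad w_t:=H(\xi_{t+1}-\Lambda\xi_t).\tag{8}$$

First, $M_k=\sup_t\theta^{-t}|\xi^k_t|$ is $O(\epsilon_k)$. Suppose instead that $M_k/\epsilon_k\to\infty$ along a subsequence, and choose $t_k$ with $\theta^{-t_k}|\xi^k_{t_k}|\ge M_k/2$. Since $X$ is bounded, so is $M_k\theta^{t_k}$. Therefore $\epsilon_k\theta^{t_k}\to0$.

For each fixed $j$, it follows that $d^k_{t_k+j}\to\beta$ and, by Lemma 2, that $x^k_{t_k+j}\to x^\beta$. Subtract the two Euler equations at these dates, use the mean value theorem, and divide by $M_k\theta^{t_k}$. A subsequence of $\xi^k_{t_k+j}/(M_k\theta^{t_k})$ then converges to a solution $(\zeta_j)$ of (8) with

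$$e=0,\qquad|\zeta_j|\le\theta^j,\qquad|\zeta_0|\ge1/2.$$

If $t_k\to\infty$, this solution is defined on $\mathbb Z$. If $t_k=T$ along a subsequence, it is defined for $j\ge-T$, and $\zeta_{-T}=0$.

Because $\beta\theta<1$, iterating (8) forwards gives $w=0$, that is, $\zeta_{j+1}=\Lambda\zeta_j$. In both cases $\zeta_0=0$, since $\Lambda^m\to0$. This is a contradiction.

Every pointwise limit $\xi$ of $\xi^k/\epsilon_k$ therefore solves (8), with $\xi_0=h$ and $|\xi_t|=O(\theta^t)$. Forward iteration gives the stated $w_t$, so the limit is unique.

Since $V$ is bounded, and Lipschitz near $(x^\beta,x^\beta)$, the payoff differences are $O(\epsilon_k\theta^t)$. Divided by $\epsilon_k$, they tend to $p\cdot(\xi_t-\beta\xi_{t+1})$. Dominated convergence yields

$$F(z)=(1-z)\Big[p\cdot h+(z-\beta)\sum_tz^tp\cdot\xi_{t+1}\Big].$$

Now substitute $\sum_tz^t\xi_{t+1}=(I-z\Lambda)^{-1}(\Lambda h+H^{-1}\sum_tz^tw_t)$ and use $p\cdot h=q(z)\cdot(I-z\Lambda)h$. This gives (4). QED

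*Proof of Lemma 4.* Fitting means that the values at the points are equal and that the derivatives at the double points vanish. These are $\sum_ij_i-1$ equations $\Psi_k(y)=0$. The continuous maps $\Psi_k$ converge uniformly to an affine map $\mathsf A(y-y^*)$. The matrix $\mathsf A$ is invertible because the zero is unique.

For any small ball around $y^*$ and all large $k$, the map $y\mapsto y-\mathsf A^{-1}\Psi_k(y)$ sends the ball into itself. Brouwer's theorem gives $y_k$. The quotients are holomorphic and converge on a circle surrounding $\mathcal D$, hence also inside it. QED

*Proof of Lemma 5.* Use the constant sequence at $x^\beta$ as reference. If $\iota=1$, take $e=0$ and $G_h=q\cdot(\Lambda-I)h$. Then (3) gives the range.

If $\iota=2$, take $\delta_k=\beta+\epsilon_kc$, so that $e_t=c$. Formula (4) becomes

$$F(z)-F(\beta)=(z-\beta)\,q(z)\cdot g,\qquad g=(\Lambda-I)h+cH^{-1}q(\beta).\tag{9}$$

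Since $q(\beta)\cdot H^{-1}q(\beta)>0$, exactly one value $c(h)$, linear in $h$, gives $F'(\beta)=q(\beta)\cdot g=0$. Apply Lemma 4 with $y=c$ and the double point $\delta_k$. This gives the limit $G_h(z)=q(z)\cdot g/(z-\beta)$.

Every $g$ orthogonal to $q(\beta)$ arises from $h=(\Lambda-I)^{-1}g$, so (3) again gives the range. QED

## D. PROOF OF THEOREM 2

The following observation is used twice.

($*$) *If $\chi$ solves the maximin problem on $[\underline\delta,b]$ from $x_0$, and $v(\bar\delta,\chi)<\min_{[\underline\delta,b]}v(\cdot,\chi)$, then $\delta^\infty(x_0)>b$.*

Otherwise a supporting measure of $\chi^*(x_0)$ would be carried by $[\underline\delta,b]$. By Lemma 1, $\chi^*(x_0)$ would solve the restricted problem, and would therefore equal $\chi$. But $v(\cdot,\chi)$ has no minimizer over $\mathcal D$ in $[\underline\delta,b]$.

(i) Consider the directions $h$ with $G_h>0$ on $[\underline\delta,b]$ and $G_h(\bar\delta)<0$. They form an open cone, which is non-empty because $r-\iota\ge1$.

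For such an $h$ and any $\epsilon_k\to0$, take $\chi^k$ from Lemma 5. For large $k$, the point $\delta_k$ minimizes $v(\cdot,\chi^k)$ on $[\underline\delta,b]$, and the value at $\bar\delta$ is strictly smaller. Lemma 1 and ($*$) give the claim. Theorem 1(iii) then gives instability.

(ii) and (iii). The case $\gamma=\beta$ is trivial, so let $\gamma\in(\beta,\bar\delta]$. Put $j=1$ if $\gamma=\bar\delta$, and $j=2$ otherwise. The polynomial

$$P_0(z)=(z-\beta)^{\iota-1}(\gamma-z)^j$$

has degree at most $r-1$ under the respective hypotheses. Let $P_y$ be the polynomial of degree at most $\iota+j-2$ with coefficient vector $y$. By (3), there is an affine map $y\mapsto h(y)$ such that

$$q\cdot(\Lambda-I)h(y)=(P_0+P_y)/\Delta.$$

Start from $x^\beta+\epsilon_kh(y)$ and use the measure $\nu_k=[\beta]+m_k[\gamma]$. Choose $m_k>0$ so small that the second atom changes $v$ by $o(\epsilon_k)$, uniformly in the initial stock and on a disc containing $\mathcal D$. This is possible by uniform continuity, since $d([\beta]+m[\gamma])$ tends pointwise to $\beta$ as $m\to0$.

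By Lemma 3 with $e=0$, the limit is $(z-\beta)(P_0+P_y)/\Delta$ plus a constant. It fits $\beta$ and $\gamma$, with multiplicities $\iota$ and $j$, exactly when $P_0$ divides $P_y$. This forces $y=0$. Lemma 4 therefore provides stocks $x_0^k\to x^\beta$ such that $\chi^k=\chi(x_0^k,d(\nu_k))$ satisfies

$$v(z,\chi^k)-v(\beta,\chi^k)=\epsilon_k(z-\beta)^\iota(\gamma-z)^j\big(1/\Delta(z)+o(1)\big)\tag{10}$$

uniformly on $\mathcal D$. For large $k$, the minimizers are exactly $\beta$ and $\gamma$. So $\nu_k$ is a supporting measure and $\delta^\infty(x_0^k)=\gamma$. This proves (iii).

For (ii), take $\gamma=\bar\delta$, fix a large $k$, and let $b=(\beta+\bar\delta)/2$. By (10), the derivative of $v(\cdot,\chi^k)$ at $\bar\delta$ is strictly negative. The function $v(\cdot,\chi^*(x))$ depends continuously on $x$ in $C^1(\mathcal D)$. For $x$ near $x_0^k$, its minimizers therefore lie in $[\underline\delta,b]\cup\{\bar\delta\}$. Lower semicontinuity gives $\delta^\infty(x)>b$, so $\delta^\infty(x)=\bar\delta$. QED

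## E. PROOF OF PROPOSITION 1

The two cones contain the directions with $G_h=-1/\Delta$ and $G_h=1/\Delta$ respectively.

(i) One always has $J\le\min_\delta J_\delta$. Suppose that $J=J_{\delta_k}$ at $x^\beta+\epsilon_kh$, with $\epsilon_k\to0$. The maximin solution $\chi^k$ then satisfies

$$J\le v(\delta_k,\chi^k)\le J_{\delta_k}=J.$$

So $[\delta_k]$ is a supporting measure, and $\delta_k\to\beta$ by (7).

Apply Lemma 3 along a subsequence, with the scale $\epsilon_k+|\delta_k-\beta|$. The limit is (9) with data $(\sigma h,c)$, where $\sigma\ge0$ and $\sigma+|c|=1$. Since $\delta_k$ is an interior minimizer, $F'(\beta)=0$ and $F''(\beta)\ge0$. The first condition gives $c=\sigma c(h)$, so $\sigma>0$. Then $F''(\beta)=2\sigma G_h(\beta)<0$, a contradiction.

(ii) By Lemmas 1 and 5, for small $\epsilon$ the function $v(\cdot,\chi^*)$ is non-constant and has an interior minimizer $\delta'$. Let $\chi$ follow a policy that attains the maximum in the equation for $W$. For each $\delta\in\mathcal D$,

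$$v(\delta,\chi)-W(x_0)=\sum_t\delta^t\big[(1-\delta)V(x_t,x_{t+1})+\delta W(x_{t+1})-W(x_t)\big],$$

and every bracket is non-negative. Hence $W\le J$.

If equality held, then $\chi=\chi^*$ and every bracket would vanish at $\delta'$. An affine function that is non-negative on $\mathcal D$ and zero at an interior point vanishes identically. So $v(\cdot,\chi^*)$ would be constant, a contradiction. QED

## F. PROOF OF LEMMA 6

For a $2\times2$ matrix $M$, one has $M^{-1}=R^\top M^\top R/\det M$, where $R$ is the rotation by a right angle. Hence

$$S(z,b):=\Delta(z)\Delta(b)\,q(z)\cdot H^{-1}q(b)=\frac{(\tau-z\Lambda\tau)\cdot H(\tau-b\Lambda\tau)}{\det H}.$$

By (1), $\tau\cdot H\Lambda\tau=A$ and $\tau\cdot H\tau+\beta\,\Lambda\tau\cdot H\Lambda\tau=B$. Put $\kappa=B/[(\beta+a^2)\det H]$. Comparing coefficients and using (5) gives

$$S(z,b)=\kappa(z-a)(b-a)+\kappa'(\beta-zb),\qquad\kappa'=\frac{S(a,a)}{\beta-a^2}\ge0.$$

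(i) Differentiate $V_2+\delta V_1=0$ along the steady states. By (1), this gives $dx^\delta/d\delta=(I-\Lambda)^{-1}H^{-1}q(\beta)$ at $\beta$. Therefore

$$u'(\beta)=(1-\beta)\frac{S(1,\beta)}{\Delta(1)\Delta(\beta)}=\frac{(1-\beta)\,\kappa\,(1-a)(\beta-a)}{\Delta(1)\Delta(\beta)}.$$

Since $|a|<\sqrt\beta<1$, this has the sign of $1-\lambda$.

(ii) For $e_t=E_t(b)$, one finds $w_t=E_t(b)q(b)$. Moreover,

$$\frac{(1-z)\beta}{\beta-zb}=\frac{1-\beta}{1-b}+\frac{(z-\beta)(b-\beta)}{(1-b)(\beta-zb)}.$$

Formula (4) thus becomes

$$F(z)-F(\beta)=(z-\beta)\,q(z)\cdot g+\frac{(z-\beta)^2}{\Delta(z)}\sum_im_i\,\omega(b_i)\frac{S(z,b_i)}{\beta-zb_i},$$

where

$$g=(\Lambda-I)h+cH^{-1}q(\beta)+\sum_im_i\frac{(1-\beta)(b_i-\beta)}{1-b_i}H^{-1}q(b_i).$$

The condition $F'(\beta)=q(\beta)\cdot g=0$ determines $c$.

Choose a vector $f\perp q(\beta)$ with $f\cdot Hf=1$. Then $g=(f\cdot Hg)f$. By (3), $f\cdot q(z)=k_0(z-\beta)/\Delta(z)$ for a constant $k_0\ne0$. Substitution gives (6), with

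$$\kappa_0=\kappa'+(1-\beta)k_0^2,\qquad\ell(h)=k_0\,f\cdot H(\Lambda-I)h.$$

The form $\ell$ is non-zero, and $\ell(dx^\delta/d\delta)=-k_0f\cdot q(\beta)=0$. The last assertion follows by differentiating these linear formulas in $b$. QED

## G. PROOF OF THEOREM 3

For a measure $\nu=[\delta']+\sum_i\mu_i[b_i]$,

$$d_t(\nu)=\delta'+\frac{\sum_i\mu_i(b_i-\delta')(b_i/\delta')^t}{1+\sum_i\mu_i(b_i/\delta')^t}.\tag{11}$$

By (6), if $b\ne\beta$ and $0<b<\min\{\sqrt\beta,\beta/\bar\delta\}$, then $K(b,b)>0$ and $\partial_zK(z,b)$ has the sign of $b-a$ on $\mathcal D$. Fix $h_0$ with $\ell(h_0)=-1$.

In each construction below, the parameter $y$ of Lemma 4 lists the coefficients $c,m,\dots$, and ranges over a small ball around the values found. The atom near $\beta$ is always a double point.

**Proof of (i).** Here $\beta<a<\sqrt\beta$. Choose $\beta<b<\min\{a,\bar\delta,\beta/\bar\delta\}$ and $\theta\in(b/\beta,1/\bar\delta)$. From $x^\beta+\epsilon h_0$, use

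$$\nu=[\beta+\epsilon c]+\epsilon m[b].$$

By (11), Lemma 3 applies with $e_t=c+mE_t(b)$, so $\Phi=-1+mK(\cdot,b)$. Requiring a simple fit at $b$ gives $m=1/K(b,b)>0$. Since $b<a$, we have $\Phi'<0$ on $\mathcal D$.

Lemma 4 gives, for small $\epsilon$, a sequence for which $v(z)-v(\beta+\epsilon c)$ is a positive function times $(z-\beta-\epsilon c)^2(b-z)$. By Lemma 1 and ($*$), $\delta^\infty(x^\beta+\epsilon h_0)>b$. Hence $x^\beta$ is unstable.

**Proof of (ii).** The map $(\delta,s)\mapsto x^\delta+sh_0$ is a local diffeomorphism at $(\beta,0)$. Consider any sequence of initial stocks with $(\delta,s)\to(\beta,0)$. After passing to a subsequence, $s$ has a constant sign. The case $s=0$ is trivial. Otherwise put $\epsilon=|s|$, and use the constant sequence at $x^\delta$ as reference.

- If $s<0$, take $\nu=[\delta+\epsilon c]$. Then $\Phi=1$.
- If $s>0$, take $\nu=[\delta+\epsilon c]+\epsilon m[\underline\delta]$, with a simple fit at $\underline\delta$. Then $m=1/K(\underline\delta,\underline\delta)>0$, and $\Phi'>0$ because $\underline\delta>a$.

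In both cases, Lemmas 4 and 1 give a supporting measure whose largest atom is $\delta+\epsilon c\to\beta$. Theorem 1(iii) gives stability.

**Proof of (iii).** By (ii), only the factors with $\underline\delta\le\beta\lambda<\beta$ remain. It suffices to show that each of them, say $\beta_0$, lies in an open interval $O$ containing at most countably many exceptions.

*Step 1. Constant-payoff sequences.* For $\delta$ near $\beta_0$, consider the equations

$$V(y,y')=u(\delta),\qquad V_2(x,y)+d\,V_1(y,y')=0$$

in the unknowns $(y',d)$. Their Jacobian at the steady state is invertible because $A\ne0$. They therefore define an analytic map $T_\delta:(x,y)\mapsto(y,y')$ on the hypersurface $\{V=u(\delta)\}$, which fixes $(x^\delta,x^\delta)$.

The linearization of $T_\delta$ multiplies $p\cdot\xi_t$ by $1/\delta$. On the subspace where this quantity vanishes, it has characteristic equation (5). Its eigenvalues are thus $\lambda\in(0,1)$, $1/(\delta\lambda)>1$ and $1/\delta>1$.

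I use the following form of the analytic stable manifold theorem with parameters; see [2]. Suppose that an analytic family of maps $T_\delta$ has an analytic family of fixed points, with a simple eigenvalue $\lambda(\delta)\in(0,1)$ and all other eigenvalues outside the closed unit disc. Then there is a jointly analytic family of curves $\Theta(\delta,s)$ through the fixed points such that $\partial_s\Theta(\delta,0)\neq0$ and $T_\delta\Theta(\delta,s)=\Theta(\delta,\lambda(\delta)s)$.

This gives analytic functions $\Xi$ and $Y$, with $\Xi(\delta,0)=x^\delta$ and $Y(\delta,0)=\delta$, such that

$$\tilde x_t=\Xi(\delta,s\lambda^t),\qquad\tilde d_t=Y(\delta,s\lambda^t),\qquad\lambda=\lambda(\delta),$$

satisfy (2) with a constant payoff. By concavity and boundedness, this sequence is $\chi(\tilde x_0,\tilde d)$.

The vector $\partial_s\Xi(\delta,0)$ is a non-zero multiple of $\tau$, whereas $p\cdot dx^\delta/d\delta=u'(\delta)/(1-\delta)\ne0$. Hence $\Xi$ is a local diffeomorphism.

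*Step 2. Their weights.* Expand the convergent product

$$C(\delta,s)=\prod_{i\ge0}\frac{\delta}{Y(\delta,s\lambda^i)}=1+\sum_{j\ge1}c_j(\delta)s^j.$$

The weights $\tilde d_0\cdots\tilde d_{t-1}$ equal $\delta^tC(\delta,s\lambda^t)/C(\delta,s)$. So $\tilde d$ is given by (11) for the *signed* measure

$$\tilde\nu=[\delta]+\sum_{j\ge1}c_j(\delta)s^j[\delta\lambda^j].$$

One has $c_1(\beta_0)\ne0$. Otherwise $\partial_sY(\beta_0,0)=0$, and $\lambda^t\tau$ solves (8) with $e=0$. Forward iteration would give $\Lambda\tau=\lambda\tau$, hence $\tau\perp E$ and $r=1$.

Choose $O$ so that all of the above holds on it. Among the analytic functions $c_j(\delta)$ and $\delta\lambda(\delta)^j-\underline\delta$, take those that are not identically zero on $O$, and discard their zeros. This removes a countable set. Fix a remaining $\beta\in O$ with $r(\beta)=2$ and $a\ge\underline\delta$, and put $a_j=\beta\lambda(\beta)^j$.

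*Step 3. A candidate measure.* Take initial stocks $\Xi(\delta,s)$ with $(\delta,s)\to(\beta,0)$. Passing to a subsequence, and reversing the coordinate $s$ if necessary, assume $s>0$.

Call $j\geq1$ *active* if $c_j\not\equiv0$. Let $N$ be the first active index with $c_N(\beta)<0$ or $a_N<\underline\delta$. If there is none, then $\tilde\nu$ is a finitely supported positive measure on $\mathcal D$. It supports the constant-payoff sequence, so $\delta^\infty=\delta\to\beta$.

Otherwise let $\mathcal A$ be the set of active indices below $N$, and put $\epsilon=s^N$. Assume for now that $a_j>\underline\delta$ for all $j\in\mathcal A$; Step 5 treats equality. From the same initial stock, use

$$\nu=[\delta+\epsilon c]+\sum_{j\in\mathcal A}(c_js^j+\epsilon m_j)\Big[\delta\lambda^j+\frac{\epsilon m_j'}{c_js^j}\Big]+\epsilon m[\underline\delta].$$

The last term is included only when $c_N(\beta)>0$.

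Compare $\nu$ with $\tilde\nu$ in (11), where all the ratios $b_i/\delta'$ stay below a constant less than one. Uniformly in $t$, the derivative of the fraction is bounded in each $\mu_i$, is $O(|\mu_i|)$ in $b_i$, and is $O(s)$ in $\delta'$. The atoms of $\tilde\nu$ beyond $N$ have total variation $o(\epsilon)$. So Lemma 3 applies with $\theta=1$, $h=0$ and

$$e_t=c+\sum_{j\in\mathcal A}\big[m_jE_t(a_j)+m_j'\partial_bE_t(a_j)\big]+mE_t(\underline\delta)-c_N(\beta)E_t(a_N).$$

By Lemma 6,

$$\Phi=\sum_{j\in\mathcal A}\big[m_jK(\cdot,a_j)+m_j'\partial_bK(\cdot,a_j)\big]+mK(\cdot,\underline\delta)-c_N(\beta)K(\cdot,a_N).$$

We require a double zero at each $a_j$, $j\in\mathcal A$, and a simple zero at $\underline\delta$ when $m$ is present. It remains to show that these conditions determine the coefficients, that $\nu$ is a positive measure on $\mathcal D$, and that the resulting quotient is positive. Lemmas 4 and 1 will then give $\delta^\infty=\delta+\epsilon c\to\beta$, and hence stability.

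*Step 4. Signs.* If $N=1$, then $c_1(\beta)<0$ and $\Phi=-c_1(\beta)\omega(a)\kappa_0>0$, as required. Suppose $N>1$, so that $1\in\mathcal A$. Up to a term independent of $z$,

$$K(z,b)=\frac{\rho(b)}{\beta-zb},\qquad\rho(b)=\kappa\,\omega(b)\Big(\frac\beta b-a\Big)(b-a).$$

Note that $\rho(b)<0$ for $0<b<a$, that $\rho(a)=0<\rho'(a)$, and that $K(\cdot,a)$ is a positive constant. Put

$$\Pi(z)=(\beta-za_1)\prod_{j\in\mathcal A\setminus\{1\}}(\beta-za_j)^2,\qquad Z(z)=\prod_{j\in\mathcal A}(z-a_j)^2.$$

By partial fractions, the $2|\mathcal A|$ functions $K(\cdot,a_j)$ and $\partial_bK(\cdot,a_j)$ form a basis of $\{P/\Pi:\deg P\le2|\mathcal A|-1\}$. The function $\Phi$ is therefore free except for its pole at $\beta/a_N$. There, $(\beta-za_N)\Phi$ takes the value $-c_N(\beta)\rho(a_N)$, which has the sign of $c_N(\beta)$. Also $\Pi(\beta/a_N)<0$.

If $c_N(\beta)<0$, counting degrees gives the unique solution

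$$\Phi=\frac{C_0\,Z(z)}{\Pi(z)(\beta-za_N)},$$

and evaluation at $\beta/a_N$ gives $C_0>0$.

If $c_N(\beta)>0$, then $a_N<\underline\delta$, and the unique solution is

$$\Phi=\frac{C_0\,(z-\underline\delta)Z(z)}{\Pi(z)(\beta-z\underline\delta)(\beta-za_N)}.$$

At $\beta/a_N$, both $\Pi$ and $\beta-z\underline\delta$ are negative, so again $C_0>0$. At $\beta/\underline\delta$, the function $(\beta-z\underline\delta)\Phi$ is negative and equals $m\rho(\underline\delta)$. Hence $m>0$.

In both cases the denominators are positive on $\mathcal D$, and the masses $c_js^j+\epsilon m_j$ are positive for small $s$. This proves what was required.

*Step 5. An atom on the boundary.* Suppose that $a_j=\underline\delta$ for some $j\in\mathcal A$. By the choice of $\beta$, one has $\delta\lambda(\delta)^j\equiv\underline\delta$ on $O$.

If $c_N(\beta)<0$, keep the construction. It suffices to check that $m'_j>0$, so that this atom moves into $\mathcal D$.

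- For $j=1$, the value of $(\beta-za)\Phi$ at $\beta/a$ is positive and equals $m_1'\rho'(a)$.
- For $j>1$, the value of $(\beta-za_j)^2\Phi$ at $\beta/a_j$ is negative and equals $m'_j\rho(a_j)\beta/a_j$.

Both give $m_j'>0$.

If $c_N(\beta)>0$, remove $j$ from $\mathcal A$ and give the atom at $\underline\delta$ the mass $c_js^j+\epsilon m$. This mass is positive for small $s$, whatever the sign of $m$. When $j>1$, Step 4 applies unchanged. When $j=1$,

$$\Phi=m\,\omega(a)\kappa_0-c_N(\beta)K(\cdot,a_N).$$

This function has a positive derivative on $\mathcal D$, and exactly one $m$ makes it vanish at $\underline\delta$. QED
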